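# Orienteering with Few Time Windows: A Constant Factor Approximation in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orienteering with time windows, a walk collects a vertex by visiting it during its window, and the goal is to collect as many vertices as possible. Chekuri and Kumar used maximum coverage with group budgets (MCG) to obtain a constant factor approximation when there are $k$ distinct windows. Their running time has $k$ in the exponent of the input size. We show that this is unnecessary. Given a $\beta$-approximation for point-to-point orienteering with vertex profits in a symmetric metric, our randomized algorithm collects a $1-e^{-1/\beta}-\epsilon$ fraction of the optimum in time $2^{\mathrm{poly}(k/\epsilon)}$ times a polynomial in the input size. In particular, we obtain a fixed-parameter 2.55-approximation in every symmetric metric. The reduction also applies to asymmetric metrics, with running time polynomial in the largest distance.

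## 1 Introduction

In the *orienteering* problem we are given a metric space, two vertices $x,y$, a budget $\ell$ and a profit for each vertex. We seek an $x$–$y$ path of length at most $\ell$ with the largest total profit. The problem is APX-hard [2] and has a $(2+\epsilon)$-approximation [5]. (Approximation ratios in this paper are at least 1.)

Time windows make the problem considerably more difficult. Bansal et al. [1] gave an $O(\log^2 n)$-approximation, and Chekuri and Pál [7] gave a logarithmic ratio in quasi-polynomial time. See [5, 15] for later work. We know of no constant ratio for arbitrary windows. Constant ratios are known for windows of equal length [11], and in quasi-polynomial time for deadlines alone with polynomially bounded distances [12]. They are also known in the following case.

**Orienteering with $k$ Time Windows:** We are given a set $V$ of $n$ vertices with integer distances $d$ that satisfy the triangle inequality. Distances are symmetric unless stated otherwise, may be zero, and are at most $\Delta$. A walk leaves $s$ at time 0, may wait, and must reach $t$ by time $B\ge d(s,t)$. Every vertex other than $s,t$ has a closed interval as its window, and there are $k$ distinct windows. The objective is to maximize the number of vertices visited during their windows. A large $B$ gives the version with no prescribed end.

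Chekuri and Kumar [6] guess the position of an optimal walk at each deadline. The pieces between these positions form the groups of an MCG instance, which they solve greedily. A $\beta$-approximation for orienteering then yields ratio $\beta+2$, hence $4+\epsilon$ by [5], in time polynomial in $(n\Delta)^k$. They note that the dependence on $\Delta$ can be removed, but the $n^{\Theta(k)}$ guesses remain.

We ask whether the guessing can be avoided. Is there a constant factor approximation with running time $f(k)$ times a fixed polynomial? To our knowledge this question has not been studied. The closest parameterized result we know is that of Buchin et al. [3], for directed cycles with few long windows.

We answer it affirmatively, with $f(k)=2^{\mathrm{poly}(k)}$ and a ratio arbitrarily close to $1/(1-e^{-1/\beta})$. For constant $k$ this ratio can be obtained by combining the approach of [6] with the continuous greedy algorithm [4]. Our contribution is the running time.

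**Sunflowers with Holes:** A dynamic program over time could find the positions if it knew which vertices had already been collected. It cannot remember this set. It could instead keep many good partial walks that collect disjoint sets, because one of them will hardly interfere with any given continuation.

We try to build such a family by repeatedly finding a partial walk and deleting its vertices. This can fail only if we delete many vertices of the optimal solution. In that case a random deleted vertex lies on the optimal walk with probability bounded below in terms of $k$ and $\epsilon$. We can therefore sample the two ends of each affected stretch, reserve time for it, and postpone choosing its route. We call the reservation a *hole*. After boundedly many attempts we obtain many disjoint partial walks with the same holes. Each part of a hole is eventually filled by solving an MCG instance, and the approximation factor is paid only then. Section 2 gives this algorithm.

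It remains to decide how much time to reserve. For polynomially bounded distances a random guess suffices. Section 3 treats arbitrary distances, and Section 4 gives consequences.

Several ingredients come from earlier work. The excess of a path is due to Blum et al. [2], and gaining time by skipping a subpath of large excess follows [1, 5, 8]. Lemma 2 is a version of continuous greedy [4]. Keeping disjoint alternatives is the idea behind sunflowers [9] and representative families [14]. Alternating between deleting and sampling resembles the clustering algorithm of [13]. Section 3.2 adapts the sortedness tester of Ergün et al. [10].

## 2 Algorithm for $k$ Time Windows

A *path* is a nonempty sequence of vertices, with repetitions allowed. The *excess* of an $x$–$y$ path $P$ is $\mathrm{exc}(P)=\mathrm{len}(P)-d(x,y)$. By the triangle inequality, a subpath has no larger excess than the whole path. We assume a polynomial time oracle $\mathcal A$ that is a $\beta$-approximation for orienteering with nonnegative vertex profits.

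Fix $0<\epsilon<1$ and set
$$M=\lceil 3/\epsilon\rceil,\qquad R=16M(4kM)^2,\qquad q=1+\frac1R,\qquad \gamma=1-\Big(1+\frac1{\beta M}\Big)^{-M}.$$
Then $1-e^{-1/\beta}-1/M\le\gamma\le1/\beta$.

We replace each vertex that has a window by $MR$ copies at distance zero, and let $n$ be the new number of vertices. The oracle handles copies by adding their profits. By trying all values we may assume that we know the optimum $W$, which is a multiple of $R$, and that $W>0$. Let $w=W/R$.

We call a quantity *moderate* if it is at most $(R\log n)^{R^{O(1)}}$, and a probability *noticeable* if its reciprocal is moderate. Since $(\ln n)^c\le c^cn$ for $c\ge1$, a moderate quantity is at most $2^{\mathrm{poly}(k/\epsilon)}n$.

### 2.1 Stages and Plans

Let $\tau_1<\tau_2<\cdots$ be the endpoints of the windows. The *periods* are $[\tau_1,\tau_1],[\tau_1,\tau_2],[\tau_2,\tau_2],\ldots$, and there are fewer than $4k$ of them. Assign each visit of an optimal walk to the smallest period containing its time. That period lies inside the window of the vertex.

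We guess which periods receive visits, and list each of them $M-1$ times in chronological order as $I_1,\ldots,I_L$. The indices $1,\ldots,L$ are the *stages*. Let $V_h$ be the set of vertices whose windows contain $I_h$. Note that $L\le4kM$ and $q^{L+1}\le1+1/M$.

A *block* of stage $h$ is one of the following:

- A path. Its duration is its length, and it collects those of its vertices that are in $V_h$.
- A *hole* $(h,x,y,e)$ with $e\ge0$. It leads from $x$ to $y$, has duration $d(x,y)+e$, and collects nothing.

A *plan* $\Pi$ is a sequence of blocks with at most one hole per stage. We schedule it as early as possible. Starting from $s$ at time 0, we travel to the next block, wait for its period to open if necessary, and spend its duration. The plan is *feasible* if every block ends within its period. Let $\mathrm{arr}(\Pi,b)$ be the time at which we can reach $b$ after the last block.

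Suppose a hole is replaced by blocks of the same stage that join end to end, lead between the same two vertices, and have no larger total duration. Then feasibility is preserved and no arrival time increases.

**Lemma 1.** *There are vertex-disjoint simple paths $P_1,\ldots,P_L$ with $(1-1/M)W$ vertices in total, where $P_h$ runs from some $a_h$ to some $b_h$ within $V_h$, such that the plan consisting of the holes*
$$\big(h,\ a_h,\ b_h,\ (1+1/M)\,\mathrm{exc}(P_h)\big),\qquad h=1,\ldots,L,$$
*is feasible and reaches $t$ by time $B$.*

*Proof.* We may assume that the optimal walk collects all copies of a vertex together. The vertices collected in one period then form a path whose number of vertices is a multiple of $M$. Cut it into $M$ subpaths with equally many vertices. Replace a subpath of largest excess $e^*$ by a direct step between its ends. This saves time $e^*$, which pays for lengthening each of the other subpaths by $1/M$ times its excess. □

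Let $T_i$ be the time at which the $i$th of these holes ends, and put $b_0=s$ and $T_0=0$. Let $O_i$ be the vertex set of $P_1,\ldots,P_i$, and let $F_i=O_L\setminus O_i$.

### 2.2 Greedy Filling with Unknown Budgets

A *gap* $g$ consists of two vertices $x_g,y_g$ and a set $U_g$. A path for $g$ runs from $x_g$ to $y_g$ and *covers* its vertices in $U_g$. Choosing one path per gap is an MCG instance, except that we will not know the permitted lengths.

**Lemma 2.** *Given $G\le2L$ gaps, we can compute in time $2^{\mathrm{poly}(R)}$ times a polynomial a list of tuples, each with one path per gap, with the following property. Let $(Q_g)$ be any such tuple, and let $A$ be a set of at most $W$ vertices that it covers. Then some listed tuple $(S_g)$ has $\mathrm{len}(S_g)\le\mathrm{len}(Q_g)$ for all $g$ and covers at least $\gamma|A|-Gw$ vertices.*

*Proof.* We run the following procedure for all $(R+1)^{GM}$ sequences of guesses.

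Algorithm **Fill**

1. Set $\pi(v)\leftarrow1$ for all $v$.
2. In each of $M$ rounds, for each gap $g$ in turn:
   - Guess $\theta\in\{0,w,\ldots,W\}$.
   - Use binary search on the budget of $\mathcal A$ to find a path for $g$ whose covered set has $\pi$-weight at least $\theta$.
   - Multiply $\pi$ by $1-1/M$ on this set.
3. List all $M^G$ ways of choosing, for each gap, one of its $M$ paths.

The binary search ranges over integer budgets up to $(n+1)\Delta$, which suffices to visit any set of vertices. It ends with a successful budget $\ell$ such that $\ell-1$ failed or is less than $d(x_g,y_g)$. If the largest budget fails, we abandon the run.

Let $A_g$ be the part of $A$ covered by $Q_g$. Consider the run in which each $\theta$ is $\pi(A_g)/\beta$ rounded down to a multiple of $w$. The largest budget succeeds, as does every budget of at least $\mathrm{len}(Q_g)$. Hence the path found is no longer than $Q_g$.

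Let $\Phi=\sum_v(1-\pi(v))$, and use primes for values at the end of a round. Weights only decrease, so
$$\Phi'-\Phi\ \ge\ \frac1M\Big(\frac{\pi'(A)}\beta-Gw\Big)\ \ge\ \frac{|A|-\beta Gw-\Phi'}{\beta M}.$$
After $M$ rounds, $\Phi\ge\gamma(|A|-\beta Gw)\ge\gamma|A|-Gw$.

Now choose one of the $M$ paths of each gap uniformly and independently. If $c_g$ of the paths for $g$ cover $v$, then $v$ is missed with probability $\prod_g(1-c_g/M)\le\prod_g(1-1/M)^{c_g}=\pi(v)$. Thus some choice covers at least $\Phi$ vertices. □

Let $\Pi$ be a plan and $Z$ a set of vertices. Let $\mathcal H$ be a set of holes, at most one per stage, and only in stages where $\Pi$ has a hole. Each hole $(h,a,b,e)$ of $\Pi$ defines gaps with $U_g=V_h\setminus Z$:

- If $\mathcal H$ has no hole of stage $h$, there is one gap, from $a$ to $b$.
- If $\mathcal H$ has a hole of stage $h$ from $x$ to $y$, there are two gaps, from $a$ to $x$ and from $y$ to $b$.

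An *$(\mathcal H,Z)$-refinement* of $\Pi$ is obtained by taking a tuple listed by **Fill** for these gaps. Each old hole is replaced by its one path, or by its two paths with the new hole between them. The holes of the resulting plan are exactly $\mathcal H$.

### 2.3 Sunflowers

The next lemma, proved in Section 3, supplies the durations of new holes.

**Lemma 3.** *There is a randomized procedure* **Excess**$(x,y,U)$ *that runs in moderate times polynomial time and returns a number $e\ge0$ with the following property. Let $Q$ be an $x$–$y$ path, let $A\subseteq U$ be a set of its vertices, and let $Y$ be disjoint from $A$, with $|A|,|Y|\le W$. With noticeable probability, $e\le q\cdot\mathrm{exc}(Q)$ and some $x$–$y$ path of excess at most $e$ contains at least $|A|-w$ vertices of $U\setminus Y$.*

The procedure is not given $Q$, $A$ or $Y$, and it need not find the path.

A *sunflower* is a list of feasible plans, called *petals*, that all have the same set of holes. Each petal is *credited* with a subset of the vertices it collects, and the credited sets are pairwise disjoint.

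Let $N_i=(2R^2)^{L+1-i}$. We compute one sunflower $\Sigma(i,b)$ for each $i=0,\ldots,L$ and each vertex $b$. The sunflower $\Sigma(0,b)$ consists of $N_0$ empty plans. For $i\ge1$, a *candidate* for $(i,b)$ is a petal of any $\Sigma(i-1,b')$ followed by a hole $(i,a,b,e)$. Here $a$ is any vertex, and $e$ is zero or a power of $q$ in $[1,2n\Delta]$.

Algorithm **Merge**$(i,b)$

1. Set $Z\leftarrow\emptyset$.
2. Run $R$ phases, each as follows.
   - Set $\mathcal H\leftarrow\emptyset$. If $Z\ne\emptyset$, then for each $h\le i$, with probability $1/2$, draw $x,y$ independently and uniformly from $Z$ and add to $\mathcal H$ the hole $(h,x,y,q^{L-i}\cdot\textbf{Excess}(x,y,V_h))$.
   - Draw $\theta$ uniformly from $\{0,w,\ldots,W\}$.
   - Repeat the following $N_i$ times. Consider the feasible $(\mathcal H,Z)$-refinements of candidates that collect at least $\theta$ vertices outside $Z$. If there is none, end the phase. Otherwise select one that minimizes $\mathrm{arr}(\cdot,b)$, credit it with $\theta$ such vertices, and add these vertices to $Z$.
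3. Let $\Sigma(i,b)$ consist of the plans selected in a uniformly random phase.

For the analysis we describe what the holes could contain. An *$i$-witness* for a set of holes assigns to each hole $(h,x,y,e)$ an $x$–$y$ path $Q_h$ and a set $A_h\subseteq V_h$ of its vertices, such that

- $q^{L-i}\,\mathrm{exc}(Q_h)\le e$;
- the sets $A_h$ are disjoint from each other and from $F_i$;
- the *size* $\alpha=\sum_h|A_h|$ is at most $|O_i|$.

A sunflower is *$i$-good* if it has $N_i$ petals, each petal reaches $b_i$ by time $T_i$, and its holes have an $i$-witness of some size $\alpha$ such that each petal is credited with at least
$$\gamma(|O_i|-\alpha)-8Liw \tag{1}$$
vertices. Clearly $\Sigma(0,b_0)$ is 0-good.

**Lemma 4.** *Fix the sunflowers $\Sigma(i-1,\cdot)$, and suppose that $\Sigma(i-1,b_{i-1})$ is $(i-1)$-good. Then $\Sigma(i,b_i)$ is $i$-good with noticeable probability.*

*Proof.* Choose a permitted value $e$ between $q^{L-i+1}\mathrm{exc}(P_i)$ and $q^{L-i+2}\mathrm{exc}(P_i)$. Append the hole $(i,a_i,b_i,e)$ to each petal of $\Sigma(i-1,b_{i-1})$, and call the resulting candidates *true*. By Lemma 1 they are feasible and reach $b_i$ by time $T_i$.

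Extend the witness by $Q_i=P_i$ and $A_i=O_i\setminus O_{i-1}$. Let $A=\bigcup_hA_h$. This union is disjoint, avoids $F_i$, and has size at most $|O_i|$. Each true candidate is credited with at least
$$\gamma(|O_i|-|A|)-8L(i-1)w \tag{2}$$
vertices.

*Lucky phases.* Consider $Z$ at the start of a phase. We call the phase *lucky* if its random choices are as follows.

(a) If the true candidates have no hole of stage $h$, or if $|A_h\cap Z|\le2w$, then $\mathcal H$ has no hole of stage $h$. Otherwise $\mathcal H$ has one. Its end $x$ is among the first $w$ vertices of $A_h\cap Z$, and its end $y$ is among the last $w$, where vertices are ordered by first occurrence on $Q_h$. Let $B_h$ be the part of $A_h$ from $x$ to $y$ in this order, and let $Q_h[x,y]$ be the corresponding subpath.

(b) Each call to **Excess** succeeds in the sense of Lemma 3, for the path $Q_h[x,y]$, the set $B_h$, and
$$Y=F_i\cup\bigcup_{h'<h}A'_{h'}\cup\bigcup_{h'>h}B_{h'}.$$
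Success provides a path $Q'_h$ and a set $A'_h\subseteq V_h\setminus Y$ of its vertices, which we trim so that $|B_h|-w\le|A'_h|\le|B_h|$. The sets $A'_h$ are defined in increasing order of $h$, and $A'_h=B_h=\emptyset$ for stages without a new hole. Inductively $Y$ is disjoint from $B_h$ and $|Y|\le W$, so Lemma 3 applies. The pairs $(Q'_h,A'_h)$ form an $i$-witness for $\mathcal H$, of size $\alpha'\ge\sum_h|B_h|-Lw$.

(c) The threshold $\theta$ is $\max\{0,\theta^*\}$ rounded down to a multiple of $w$, where
$$\theta^*=\gamma(|O_i|-\alpha')-8L(i-1)w-(5L+2)w.$$

We always have $|Z|\le RN_iW$. So each sampled end satisfies (a) with probability at least $w/|Z|\ge1/(R^2N_i)$. Expose all the ends first, then the calls to **Excess**, and then $\theta$. This shows that a phase is lucky with noticeable probability, whatever happened earlier. Hence all $R$ phases are lucky with noticeable probability.

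*Selections in a lucky phase.* Consider a selection before which the phase has added at most $w$ vertices of $A$ to $Z$. We claim that some refinement of a true candidate is feasible, reaches $b_i$ by time $T_i$, and collects at least $\theta$ vertices outside $Z$.

All true candidates have the same gaps. The parts of the paths $Q_h$ outside the new holes are paths for these gaps. By (a) and our assumption, they cover at least
$$|A|-\sum_h|B_h|-2Lw-w\ \ge\ |A|-\alpha'-(3L+1)w$$
vertices of $A\setminus Z$. By Lemma 2, some listed tuple of paths that are no longer covers a set $C$ disjoint from $Z$ with
$$|C|\ge\gamma(|A|-\alpha')-(5L+1)w. \tag{3}$$
By passing to a subset we may assume that $|C|\le W$.

This tuple fits into the old holes. That is immediate for a hole with one gap. For a hole from $a$ to $b$ with two gaps, (b) shows that the total new duration is at most
$$\mathrm{len}(Q_h)+(q^{L-i+1}-1)\,\mathrm{exc}(Q_h[x,y])\ \le\ d(a,b)+q^{L-i+1}\mathrm{exc}(Q_h),$$
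which is at most the old duration.

The true candidates have $N_{i-1}$ disjoint credited sets. One of these meets $Z\cup C$ in at most $(RN_i+1)W/N_{i-1}\le w$ vertices. By (2) and (3), the refinement of that candidate collects at least $\theta^*$ vertices outside $Z$. This proves the claim.

The algorithm may select a refinement of some other candidate. That plan still has the holes $\mathcal H$, is credited with $\theta$ vertices, and by the selection rule reaches $b_i$ by time $T_i$.

*Conclusion.* Since $|A|\le Rw$, some phase adds at most $w$ vertices of $A$ to $Z$. If all phases are lucky, the claim applies to all $N_i$ selections of that phase. Its threshold is at least $\theta^*-w$. As $5L+3\le8L$, this is at least (1) with $\alpha=\alpha'$. The phase therefore produces an $i$-good sunflower, and it is chosen with probability $1/R$. □

**Theorem 1.** *Suppose that orienteering with vertex profits has a polynomial time $\beta$-approximation in the given symmetric metric. Then orienteering with $k$ time windows has a randomized algorithm that always returns a feasible walk and, with probability at least $1/2$, collects at least $(1-e^{-1/\beta}-\epsilon)\,\mathrm{OPT}$ vertices. Its running time is $2^{\mathrm{poly}(k/\epsilon)}$ times a polynomial in the input size.*

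*Proof.* Compute all the sunflowers. Consider the feasible $(\emptyset,\emptyset)$-refinements of petals of the sunflowers $\Sigma(L,b)$ that reach $t$ by time $B$. They have no holes. Return one that collects the most vertices, or the direct $s$–$t$ walk if there is none.

By Lemma 4, $\Sigma(L,b_L)$ is $L$-good with noticeable probability. Suppose that it is, with a witness of size $\alpha$. By Lemma 2, some listed tuple fits into the holes and covers a set $C$ with $\gamma\alpha-Lw\le|C|\le W$. The credited set of some petal meets $C$ in at most $W/N_L\le w$ vertices. The refinement of this petal reaches $b_L$ by time $T_L$, and hence $t$ by time $B$. The number of vertices it collects is at least
$$\gamma|O_L|-(8L^2+L+1)w\ \ge\ \gamma\Big(1-\frac1M\Big)W-\frac WM\ \ge\ (1-e^{-1/\beta}-\epsilon)W.$$

There are $O(n^2N_0R\log(2+n\Delta))$ candidates for each pair $(i,b)$, and all numbers have bit length polynomial in $R$ and the input size. One run therefore takes moderate times polynomial time. We make a moderate number of runs for each guess of $W$ and of the periods, and keep the best walk. □

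## 3 Guessing the Excess

We now prove Lemma 3. Guessing $\mathrm{exc}(Q)$ among all powers of $q$ would succeed with probability about $1/(R\log n\Delta)$, which is too small when distances are exponentially large. Instead we find a small set that contains an adequate substitute for $Q$. We then read off the order of magnitude of its excess from a random pair in that set.

Fix $x,y,U$ and define
$$\rho(u,v)=d(x,u)+d(u,v)-d(x,v).$$
This function is nonnegative and satisfies the triangle inequality. Its sum over the steps of an $x$–$y$ path is the excess of the path.

Order $U$ by nondecreasing distance from $x$. Add $x$ as a new first element and $y$ as a new last element. Write $(u,v)$ for the set of elements strictly between $u$ and $v$. A set $S\subseteq(u,v)$ is a *$\sigma$-chain* from $u$ to $v$ if $\rho(u',v')\le\sigma$ for all consecutive elements $u'<v'$ of $S\cup\{u,v\}$. The chain is *strong* if this holds for all pairs $u'<v'$ of that set.

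Let $\sigma=\mathrm{exc}(Q)$. The set $A$ of Lemma 3 is a strong $\sigma$-chain from $x$ to $y$. To see this, take $u<v$ in $A\cup\{x,y\}$. If $u$ occurs on $Q$ no later than $v$, then $\rho(u,v)\le\sigma$ by the triangle inequality. Otherwise both lie in $A$ and $\rho(v,u)\le\sigma$. Symmetry and $d(x,u)\le d(x,v)$ then give $\rho(u,v)\le\rho(v,u)$.

We will use the following standard fact twice.

**Lemma 5.** *Let $S$ be a subset of a finite ordered set $X$, and let $\xi>0$. At most $\xi|X|$ elements of $S$ are the right end of an interval of $X$ in which $S$ has density less than $\xi$. The same holds for left ends.*

*Proof.* Take the rightmost such element with its interval, and repeat among the elements to the left of that interval. The chosen intervals are disjoint and contain all the elements in question. Together they contain at most $\xi|X|$ elements of $S$. □

### 3.1 A Small Set Containing a Good Chain

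Let $\eta=1/(32R)$ and $\zeta=\eta^2/11$. An integer $m$ *fits* an integer $\nu\ge1$ if $\nu-2j+2\le m\le\nu-j+1$, where $j=\lceil\eta\nu\rceil$. At least $\eta\nu$ integers fit $\nu$, and each of them satisfies
$$(1-2\eta)\nu\le m\le\nu\qquad\text{and}\qquad\nu-m+1\ge\eta\nu.$$

Algorithm **Kernel**$(u,v,m,D)$

1. If $D=0$, return $\emptyset$.
2. Set $Z\leftarrow\emptyset$ and repeat the following $1/\eta$ times. If $(u,v)\setminus Z$ has at least $m$ elements, add to $Z$ a set of $m$ of them that is a $\sigma'$-chain from $u$ to $v$ for the least possible $\sigma'$.
3. Let $X$ be the sequence of $m$ copies of $u$, the elements of $Z$ in order, and $m$ copies of $v$.
4. Consider each $m'\in\{1,\ldots,W\}$ and each pair $u'<v'$ in $X$ at most $2m'/\zeta^3$ positions apart. Independently with probability $\min\{1,\zeta^{-6}m'^{-3}\}$, call **Kernel**$(u',v',m',D-1)$.
5. Return the union of $Z$ and the sets returned by these calls.

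The chains in step 2 are found by dynamic programming along the order. In a recursive call, a copy stands for its original.

**Lemma 6.** *Let $A$ be a strong $\sigma$-chain from $u$ to $v$ with $\nu$ elements, where $1\le\nu\le W$. Let $Y$ be disjoint from $A$, and let $m$ fit $\nu$. Let $\lambda\ge0$ be the least number such that the output of* **Kernel**$(u,v,m,D)$ *contains a $\sigma$-chain from $u$ to $v$ with at least $\nu-\lambda$ elements outside $Y$. Then*
$$\mathbb E[\lambda]\le c_D\,\nu+\eta\,|Y\cap(u,v)|,\qquad\text{where }c_D=2\eta+(1-\eta/2)^D.$$

*Proof.* We use induction on $D$. The empty set is a $\sigma$-chain, so $\lambda\le\nu$, which settles $D=0$.

Suppose that step 2 finds $1/\eta$ sets and that all of them are $\sigma$-chains. They are disjoint, so one has at most $\eta|Y\cap(u,v)|$ elements in $Y$. The bound follows from $m\ge(1-2\eta)\nu$.

Otherwise $|A\setminus Z|<m$, because any $m$ elements of $A$ form a $\sigma$-chain. Hence $|A\cap Z|\ge\eta\nu$. Let $C$ be the sequence consisting of $A$ and the $2m$ copies from step 3, so that $|C|\le3\nu$.

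Call an element of $C\cap X$ an *anchor* if $C\cap X$ has density at least $\zeta$ in every interval of $C$ that begins or ends at it. The first and last elements of $C$ are anchors, since $m\ge|C|/4$. By Lemma 5, at least $(\eta-6\zeta)\nu\ge\eta\nu/2$ elements of $A$ are anchors.

A *stretch* is the interval of $C$ from one anchor to the next. Let $g$ be the difference of their positions in $C$. The two *margins* of the stretch are its first $\lceil\zeta g\rceil$ and its last $\lceil\zeta g\rceil$ positions. Each margin contains at least $\zeta^2g$ elements of $X$. Let $A'$ consist of the elements of $A$ in the stretch that lie in neither margin, and let $\nu'=|A'|$.

The stretch is *usable* if $\nu'\ge\zeta g$ and its anchors are at most $g/\zeta^2$ positions apart in $X$. For a usable stretch, consider the triples $(u',v',m')$ where $u',v'\in X$ lie in its first and last margin respectively and $m'$ fits $\nu'$. Step 4 considers all of them, because $g/\zeta^2\le\nu'/\zeta^3\le2m'/\zeta^3$. There are at least $\zeta^5\nu'^3$ such triples, and each has $m'\le\nu'$. So the probability that none is called is at most $e^{-1/\zeta}\le\zeta$.

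If some of them are called, take the first in a fixed order and apply the induction hypothesis to it and $A'$. Now combine the anchors in $A$, the chosen elements $u',v'$ that lie in $A$, and the chains supplied by the chosen calls. Since $A$ is strong, the result is a $\sigma$-chain from $u$ to $v$. It is contained in the output.

We count the elements of $A$ that are neither anchors nor in the set $A'$ of a chosen call. Note that $\sum g\le3\nu$ and $|X|\le m/\zeta$.

- At most $\sum2\zeta g\le6\zeta\nu$ of them lie in margins.
- At most $3\zeta\nu$ others lie in stretches with $\nu'<\zeta g$.
- At most $\zeta^2|X|\le\zeta\nu$ lie in stretches whose anchors are too far apart in $X$.
- In expectation, at most $\zeta\nu$ lie in usable stretches with no call.

The total is at most $11\zeta\nu=\eta^2\nu$. The sets $A'$ contain at most $(1-\eta/2)\nu$ elements in all, and the intervals $(u',v')$ of the chosen calls are disjoint. Therefore
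$$\mathbb E[\lambda]\le\eta^2\nu+c_{D-1}(1-\eta/2)\nu+\eta|Y\cap(u,v)|=c_D\nu+\eta|Y\cap(u,v)|.\qquad\square$$

We next bound the work. Call the third argument of **Kernel** the *mass* of the call. The calls made directly by a call of mass $m$ have expected total mass at most
$$\sum_{m'=1}^{W}|X|\cdot\frac{2m'}{\zeta^3}\cdot\frac1{\zeta^6m'^3}\cdot m'\ \le\ 2\zeta^{-10}(1+\ln W)\,m.$$
Take $D=2/\eta^2$ and an initial mass of at most $W$. The expected total mass of all calls is then at most $\kappa W$, where $\kappa=(D+1)\big(2\zeta^{-10}(1+\ln W)\big)^D$ is moderate. The number of calls is at most the total mass, and the size of the output is at most $1/\eta$ times the total mass.

### 3.2 Sampling a Pair

Algorithm **Excess**$(x,y,U)$

1. With probability $1/2$, return 0.
2. Draw $m$ uniformly from $\{1,\ldots,W\}$ and set $Z\leftarrow$ **Kernel**$(x,y,m,2/\eta^2)$. If the total mass ever exceeds $4\kappa W$, stop and return 0.
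3. Let $X$ be the sequence of $W$ copies of $x$, the elements of $Z$ in order, and $W$ copies of $y$. Give weight $1/p$ to each pair $u<v$ that is $p$ positions apart in $X$.
4. Draw a pair $u<v$ with probability proportional to its weight, and set $\tau\leftarrow\rho(u,v)$.
5. Draw $j$ uniformly from $\{0,\ldots,\lceil\log_q(2(n+1)^2)\rceil\}$ and return $2(n+1)\tau q^{-j}$.

*Proof of Lemma 3.* The limit on the mass gives the running time. If 0 is a correct answer, step 1 suffices. So assume that it is not. In particular $|A|>w$, and $m$ fits $|A|$ with probability at least $\eta/R$.

Given that $m$ fits, Lemma 6 yields $\mathbb E[\lambda]\le4\eta W=w/8$. By Markov's inequality, with probability at least $1/2$ the mass limit is respected and $\lambda\le w/2$. Assume that this happens.

Take the chain provided by Lemma 6, remove its elements in $Y$, and add the $2W$ copies. Call the resulting subset of $X$ by the name $C$. It contains at least $|A|-w/2$ elements of $U\setminus Y$. By the triangle inequality, every pair $u<v$ of $C$ has $\rho(u,v)\le(n+1)\sigma$. Put $\xi=w/(12|X|)$ and note that $1/\xi$ is moderate.

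Call a number $\tau\ge0$ *sufficient* if the pairs of $C$ with $\rho>\tau$ have total weight at most $\xi^2|X|$. We claim that in this case some $x$–$y$ path of excess at most $2(n+1)\tau$ contains at least $|A|-w$ vertices of $U\setminus Y$.

To prove the claim, take a maximal matching among the pairs of $C$ with $\rho>2\tau$, and let $u<v$ be a matched pair. For every $z\in C$ between them, either $\rho(u,z)>\tau$ or $\rho(z,v)>\tau$. Together with the pair $u,v$ itself, these pairs have total weight at least the density of $C$ in the interval $(u,v]$ of $X$.

Each pair of $C$ is counted for at most two matched pairs. Hence this density is at least $\xi$ for at most $2\xi|X|$ matched pairs. By Lemma 5 there are at most $\xi|X|$ other matched pairs. Deleting all matched elements thus removes at most $6\xi|X|=w/2$ elements, and copies of both $x$ and $y$ survive. All surviving pairs have $\rho\le2\tau$. The path from $x$ through the surviving elements of $U$ to $y$ has at most $n+1$ steps, which proves the claim.

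Since 0 is not a correct answer, the claim shows that 0 is not sufficient. So the pairs of $C$ have total weight more than $\xi^2|X|$. Sort them by nonincreasing $\rho$ and take the shortest prefix of weight at least $\xi^2|X|$. Every pair in this prefix gives a sufficient $\tau\le(n+1)\sigma$. The pairs of $X$ have total weight at most $|X|(1+\ln|X|)$. Step 4 therefore draws from the prefix with probability at least $\xi^2/(1+\ln|X|)$, which is noticeable.

Suppose that it does. If $2(n+1)\tau\le\sigma$, then $j=0$ gives a correct answer by the claim. Otherwise $\sigma<2(n+1)\tau\le2(n+1)^2\sigma$. Some $j$ then gives an answer in $[\sigma,q\sigma]$, and $Q$ itself is the required path. There are $O(R\log n)$ choices of $j$, so the overall success probability is noticeable. □

## 4 Consequences

**General Metrics:** For every fixed $\delta>0$, Chekuri, Korula and Pál [5] give a polynomial time $(2+\delta)$-approximation for point-to-point orienteering in symmetric metrics. Vertex profits reduce to unit profits with arbitrarily small loss. One discards the vertices that no feasible path can visit, rounds profits down to multiples of $\delta/n$ times the largest remaining profit, and makes copies. Since $1/(1-e^{-1/2})<2.542$, Theorem 1 gives the following.

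**Corollary 1.** *Orienteering with $k$ time windows in symmetric metrics has a randomized 2.55-approximation that runs in time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size. In particular, there is a constant $c>0$ such that the running time is polynomial whenever $k\le(\log n)^c$.*

**Several Windows per Vertex:** Suppose that each vertex may be collected during any window from its own subset of the $k$ given windows. Let $V_h$ be the set of vertices having some window that contains $I_h$. The proofs use no other property of the sets $V_h$, so Theorem 1 and Corollary 1 hold unchanged.

**Asymmetric Metrics:** Symmetry was used only in Section 3. Without it, let **Excess** return a uniformly random value among zero and the powers of $q$ in $[1,2n\Delta]$. For a simple path $Q$, this value lies in $[\mathrm{exc}(Q),q\cdot\mathrm{exc}(Q)]$ with probability $1/O(R\log(2+n\Delta))$, and then $Q$ itself is the required path. All witness paths can thus be taken to be subpaths of the simple paths $P_h$. Section 2 applies with $\log(2+n\Delta)$ in place of $\log n$ in the definition of moderate. We obtain the following theorem, which can be combined with any algorithm for directed orienteering, such as the constant factor algorithm reported in [15].

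**Theorem 2.** *Suppose that orienteering with vertex profits has a polynomial time $\beta$-approximation in the given asymmetric metric. Then the guarantee of Theorem 1 can be achieved in time $2^{\mathrm{poly}(k/\epsilon)}$ times a polynomial in the input size and $\Delta$.*
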